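# Agreement and Small Losses in Bandits with Expert Advice: The Minimax Regret of Proper Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the capacity-based regret bound for bandits with expert advice improves when the best of the $N$ experts has total loss at most $L$. For proper learners, which follow one expert in each round, we determine the minimax regret up to universal constants for all values of the parameters. For capacity $C\ge1$ and horizon $T$, it is of order
$$\min\Big\{T,\ \sqrt{CT\ln\big(1+\tfrac{N(L+N)}{CT}\big)}\Big\}.$$
The lower bound holds even if the advice is fixed and known. The same formula with $K$ in place of $C$ is the minimax regret with $K$ actions under restricted feedback. In contrast, a learner that may play any action can replace $T$ by $L$ in the capacity bound, provided that the capacity is bounded in every round. A bound on the average capacity does not suffice.

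## 1. Introduction

In bandits with expert advice (Auer et al., 2002), a learner repeatedly selects one of $K$ actions, observes only its loss, and competes with the best of $N$ experts who recommend distributions over the actions. For $N\ge 2K$, Kale (2014) bounded the regret after $T$ rounds by $O(\sqrt{KT\ln(N/K)})$. Cesa-Bianchi, Eldowa, Esposito, and Olkhovskaya (2024) matched this rate in a *restricted* model, where the learner commits to an expert before any advice is shown and later sees only part of it. Ito (2024) matched it for committed learners who later see all the advice. Chase, Ito, and Mehalel (2026) did so in the standard model, using an adaptive adversary. These worst-case rates thus do not separate the feedback models.

Two refinements of the worst-case bound are known. The first exploits agreement among the experts. Building on Eldowa et al. (2024), Cesa-Bianchi et al. (2024, Theorem 4.1) obtained, up to additive logarithmic terms, regret of order
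$$\sqrt{CT\big(1+\ln(N/\max\{C,1\})\big)},\tag{1}$$
where $C$ is the average chi-squared capacity of the advice. Their algorithm is *proper*: it draws an expert and follows it. The second refinement exploits a bound $L$ on the loss of the best expert. Allen-Zhu, Bubeck, and Li (2018) obtained regret of order $\sqrt{KL\ln(NT)}+K\ln(NT)$, and Zhang (2026) removed the logarithm from the leading term for ordinary bandits.

We ask how much (1) can be improved by taking $L$ into account, and we answer the question completely for proper learners. For $C\ge1$, their minimax regret is of order
$$\min\Big\{T,\ \sqrt{CT\ln\big(1+\tfrac{N(L+N)}{CT}\big)}\Big\}.\tag{2}$$
Formula (3) below covers every $C>0$. If $CT\ge N(L+N)$, the square root in (2) is of order $\sqrt{NL}+N$, which can be achieved without looking at the advice. If $N\ge CT$, a perfect expert does not lower the worst-case rate at all. The lower bound also applies to the restricted and committed models with $K$ actions, with $C=K-1$. It therefore extends the lower bounds of Cesa-Bianchi et al. (2024) and Ito (2024), which concern $L=T$, to a tight bound for every $L$.

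Improper learners can do much better. If the capacity is at most $C$ in every round, we show that they can replace $T$ by $L$ in (1), up to an additive term independent of $T$. For example, with $C=1$, $L=0$, and $N=\sqrt T$ fixed experts, the best proper learner suffers regret $\Theta(\sqrt T)$, while an improper one suffers $O(\ln T)$. If only the average capacity is bounded, as in (1), this improvement is impossible even for improper learners.

The closest negative result we know of is due to Bubeck and Sellke (2020). They show that one algorithm, Thompson sampling, can suffer regret $\Omega(\sqrt T)$ in a contextual bandit problem with a perfect expert. A similar rate arises in apple tasting (Helmbold, Littlestone, & Long, 2000). The reduction from a fixed feedback graph used by Cesa-Bianchi et al. (2024) cannot give (2), because fixed graphs admit small-loss bounds (Lykouris, Sridharan, & Tardos, 2018; Zhang et al., 2026).

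**Road map.** Section 2 defines the feedback models and the general rate. Section 3 proves the upper bound for improper learners, which is also an ingredient of the upper bound for proper learners in Section 4. Section 5 contains the main result, the matching lower bound. Section 6 treats the average capacity, and Section 7 concludes.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $x_+=x\vee0$, and $x_-=(-x)_+$. All hidden constants are universal.

**Problem setting.** Fix $N\ge2$, $T\ge1$, $L\in[0,T]$, and a finite action set $\mathcal A$. An *instance*, chosen before the game, specifies losses $\ell_t\in[0,1]^{\mathcal A}$ and distributions $\theta^i_t$ over $\mathcal A$, for $t\in[T]$ and $i\in[N]$. Expert $i$ has loss $y_t(i)=\langle\theta_t^i,\ell_t\rangle$. If $A_t$ is the action played in round $t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-L^*,\qquad L^*=\min_i\sum_{t=1}^Ty_t(i).$$
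The learner always observes $A_t$ and $\ell_t(A_t)$. We consider four models.

- *Standard:* the learner sees $(\theta_t^i)_i$ and then picks $A_t$.
- *Mediator:* the learner sees $(\theta_t^i)_i$ and then picks an expert $I_t$. The action is drawn as $A_t\sim\theta_t^{I_t}$.
- *Committed:* as in the mediator model, but the advice is shown only at the end of the round.
- *Restricted:* as in the committed model, but $\theta_t^i$ is shown only if $\theta_t^i(A_t)>0$.

The last three are the *proper* models. A strategy for any model can be run in all the models listed before it.

**Capacity.** Following Eldowa et al. (2024), for a distribution $\tau$ over the experts let
$$Q_t(\tau)=\sum_i\tau(i)\,\chi^2\Big(\theta_t^i\,\Big\|\,\sum_j\tau(j)\theta_t^j\Big)=\sum_a\frac{\sum_i\tau(i)\theta_t^i(a)^2}{\sum_j\tau(j)\theta_t^j(a)}-1,$$
with $0/0=0$. The capacity in round $t$ is $\mathcal C_t=\sup_\tau Q_t(\tau)$. The second expression shows that $1+\mathcal C_t\le\sum_a\max_i\theta^i_t(a)\le|\mathcal A|\wedge N$.

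For a total capacity $B>0$, our rate is
$$\Phi(B)=T\wedge\sqrt{B\,\big((B+L)\wedge\Lambda\big)},\qquad \Lambda=\ln\Big(1+N\big(1\wedge\tfrac{L+N}{B}\big)\Big).\tag{3}$$
For $C\ge1$, $\Phi(CT)$ has the order given in (2). Indeed, $B=CT$ then satisfies $\sqrt{B(B+L)}\ge T$ and $(L+N)/B\le1+N$, so dropping the minimum inside $\Lambda$ at most doubles it.

**Bayesian formulation.** By Lemma A.1, it suffices to prove upper bounds when the instance is drawn from a known prior with finite support. We let the prior also draw a comparator $i^*$, which need not be the best expert, and we set
$$\overline R=\mathbb E\sum_t\big(\ell_t(A_t)-y_t(i^*)\big).$$
Let $p_t$ be the posterior of $i^*$ just before the learner's choice in round $t$, and let $p'_t$ be the posterior at the end of that round. Define
$$\phi_t=\sum_ip_t(i)\theta_t^i,\qquad r_t(i,a)=\theta_t^i(a)/\phi_t(a)\quad\text{for }\phi_t(a)>0.$$
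Note that $\sum_ip_t(i)r_t(i,a)=1$. Finally, for $\alpha>0$ let
$$w(x)=x(1+\alpha x),\qquad H_\alpha=1+\ln\Big(1+\frac N{1+\alpha}\Big).$$

## 3. A Small-Loss Capacity Bound for Standard Feedback

We first show that the two refinements can be combined in the standard model. The strategy modifies Thompson sampling in two ways. It does not explore actions on which the importance weights vary too much, a variant of the thresholding of Allenberg et al. (2006) and Bubeck and Sellke (2020). It also gives the spare probability to the greedy action, as do Foster and Krishnamurthy (2021).

**Theorem 3.1.** *For every $C>0$, there is a strategy in the standard model that satisfies*
$$R_T\le20\sqrt{CLH_C}+96(1+C)H_C$$
*on every instance with $\max_t\mathcal C_t\le C$ and $L^*\le L$.*

*Proof.* We prove this bound for $\overline R$, under any prior with $\max_t\mathcal C_t\le C$ and $\mathbb E\sum_ty_t(i^*)\le L$. Take $\alpha=C$ and $0<\eta\le1/(24(1+C))$. Define
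$$u_t(a)=\sum_iw(p_t(i))\,(r_t(i,a)-1)^2 .$$
The sum $\sum_ip_t(i)^2(r_t(i,a)-1)^2$ is the squared distance between two probability vectors, so it is at most $2$. Hence
$$\sum_a\phi_t(a)u_t(a)\le Q_t(p_t)+2\alpha\le3C.\tag{4}$$

Let $G_t$ be the set of actions with $\phi_t(a)>0$ and $\eta u_t(a)\le1/4$. Let $\bar\ell_t$ be the posterior mean of $\ell_t$ just before the learner's choice, and let $b_t=\min_a\bar\ell_t(a)$.

The learner draws $a\sim\phi_t$ and tosses a fair coin. If the coin shows heads and $a\in G_t$, it plays $a$, and we set $z_t(i)=\eta(r_t(i,a)-1)\ell_t(a)$. Otherwise it plays a minimizer of $\bar\ell_t$, and we set $z_t=0$. Its conditional expected loss is
$$\lambda_t=b_t+\frac12\sum_{a\in G_t}\phi_t(a)\big(\bar\ell_t(a)-b_t\big).$$

We have $\langle p_t,z_t\rangle=0$ and $z_t(i)\ge-\eta\ge-1/(2+4\alpha)$. Moreover,
$$-\mathbb E\,z_t(i^*)\ge\frac\eta2\,\mathbb E\Big[\sum_{a\in G_t}\phi_t(a)\bar\ell_t(a)-y_t(i^*)\Big],$$
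$$\mathbb E\sum_iw(p_t(i))z_t(i)^2\le\frac{\eta^2}2\,\mathbb E\sum_{a\in G_t}\phi_t(a)u_t(a)\bar\ell_t(a).$$
Lemma A.2(ii) therefore gives
$$\mathbb E\sum_t\sum_{a\in G_t}\phi_t(a)\big(1-2\eta u_t(a)\big)\bar\ell_t(a)\le\mathbb E\sum_ty_t(i^*)+\frac{2H_C}\eta .$$

Write $\bar\ell_t=(\bar\ell_t-b_t)+b_t$. We have $1-2\eta u_t\ge1/2$ on $G_t$, and $1-4\eta u_t<0$ on the rest of the support of $\phi_t$. By (4) and $b_t\le\lambda_t$, the inner sum on the left is at least
$$(\lambda_t-b_t)+b_t\sum_a\phi_t(a)\big(1-4\eta u_t(a)\big)\ge(1-12\eta C)\lambda_t .$$
Thus $(1-12\eta C)\overline R\le12\eta CL+2H_C/\eta$. Since $12\eta C\le1/2$, it follows that $\overline R\le24\eta CL+4H_C/\eta$. Choosing $\eta=\frac1{24(1+C)}\wedge\sqrt{H_C/(6CL)}$ completes the proof. ∎

## 4. An Upper Bound for Restricted Advice

We prove the upper bound for proper learners in the weakest of the three models, assuming only a bound on the total capacity. In the analysis, the linear part of $w$ is charged to the capacity and the quadratic part to the learner's loss. The parameter $\alpha$ balances the two.

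**Theorem 4.1.** *For every $B>0$, there is a strategy in the restricted model that satisfies $R_T=O(\Phi(B))$ on every instance with $\sum_t\mathcal C_t\le B$ and $L^*\le L$.*

*Proof.* The bound $R_T\le T$ is trivial. It suffices to achieve each of $O(\sqrt{B(B+L)})$ and $O(\sqrt{B\Lambda})$ by some strategy. Let $i^*$ be a best expert.

Let $D(\mu,\nu)=\sum_a(\mu(a)-\nu(a))^2/(\mu(a)+\nu(a))$. If $\tau$ is uniform on $\{i,j\}$, then $Q_t(\tau)=D(\theta_t^i,\theta_t^j)/2$. Since $D$ is convex in each argument, every mixture $\phi$ of the recommendations in round $t$ satisfies
$$D(\theta_t^i,\phi)\le2\mathcal C_t\qquad\text{for all }i.\tag{5}$$
Suppose the learner always follows expert $1$. Then (5) and the Cauchy–Schwarz inequality give
$$R_T\le\sum_t\sqrt{2\mathcal C_t\,(y_t(1)+y_t(i^*))}\le\sqrt{2B(R_T+2L)}.$$
Hence $R_T\le2B+2\sqrt{BL}$. It remains to obtain $\overline R=O(\sqrt{B\Lambda})$ under any prior.

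*Case $B>N(L+N)$.* Here $B\Lambda\ge N(L+N)/2$. Draw $A_t^j\sim\theta_t^j$ in advance for all $t$ and $j$, and regard expert $j$ as an action with loss $\ell_t(A_t^j)$. This defines a finitely supported prior on standard instances in which expert $j$ always recommends action $j$. Their capacity is $N-1$, and $i^*$ has expected total loss at most $L$. A restricted learner can run the strategy from the proof of Theorem 3.1 on this problem. Since $H_{N-1}\le2$, it obtains $\overline R=O(\sqrt{NL}+N)=O(\sqrt{B\Lambda})$.

*Case $B\le N(L+N)$.* The learner draws $I_t\sim p_t$. Set
$$\alpha=\frac B{L+N},\qquad\eta=\frac12\sqrt{\Lambda/B},\qquad z_t(i)=\eta\big(r_t(i,A_t)-1\big)\ell_t(A_t).$$
The restricted feedback determines $z_t$, and $\langle p_t,z_t\rangle=0$. Given the instance, $i^*$, and the past, the action $A_t$ has law $\phi_t$. Also $p_t(i^*)>0$ almost surely. Therefore $-\mathbb E\sum_tz_t(i^*)=\eta\overline R$.

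We now bound the terms in Lemma A.2(i). The linear part of $w$ contributes $\mathbb E\sum_ip_t(i)z_t(i)_+^2\le\eta^2\,\mathbb E\,\mathcal C_t$ and
$$\mathbb E\sum_ip'_t(i)z_t(i)_-^2=\mathbb E\,z_t(i^*)_-^2\le\eta^2\,\mathbb E\sum_a\frac{(\phi_t(a)-\theta_t^{i^*}(a))_+^2}{\phi_t(a)}\le4\eta^2\,\mathbb E\,\mathcal C_t .$$
The last step uses (5), as the sum over $a$ is at most $2D(\theta_t^{i^*},\phi_t)$. For the quadratic part,
$$\sum_i\big(p_t(i)^2z_t(i)_+^2+p_t'(i)^2z_t(i)_-^2\big)\le\eta^2\ell_t(A_t)\sum_i\big(p_t(i)^2r_t(i,A_t)^2+p'_t(i)^2\big)\le2\eta^2\ell_t(A_t).$$
The lemma now yields
$$\overline R\le\frac{H_\alpha}\eta+\frac52\eta B+\eta\alpha\,(L+\overline R).$$
Since $\alpha\le N$, we have $\Lambda\ge\ln2$, and so $H_\alpha\le1+\Lambda\le\frac52\Lambda$. Since $B\Lambda\le N(L+N)$, we have $\eta\alpha\le1/2$. Together with $\alpha L\le B$, these inequalities give $\overline R\le14\sqrt{B\Lambda}$. ∎

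## 5. A Matching Lower Bound via Rare Deviations

In our construction, every expert usually plays a safe action that has zero loss and reveals nothing. Occasionally it deviates to a risky action. One special expert deviates as often as the others but times its deviations well. An improper learner would simply play the safe action. A proper learner must keep deviating, and it learns about the special expert only when its own deviation coincides with the special expert's. The regret per round is thus linear in the deviation probability, while the information is quadratic in it.

**The auxiliary game.** Fix $k\in[N]$, $\varepsilon\in(0,1/2]$, and $\rho,\delta,\gamma\in(0,1]$. Let $n=\lfloor N/k\rfloor$ and $N'=kn$, and note that $N'\ge2$. Split the first $N'$ experts into $k$ groups of size $n$, and let $g(j)$ be the group of expert $j$. The remaining experts are copies of expert $1$, with which we identify them.

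A *context* $Z\in\{0,1\}^{N'}$ has independent Bernoulli($\varepsilon$) coordinates. Define
$$\pi_j(Z)=\rho\big(\varepsilon+\delta(Z_j-\varepsilon)\big)\in[0,\rho],\qquad W_i(Z)=\frac{Z_i-\varepsilon}{1-\varepsilon}\in[-1,1].$$
In round $t$, the learner picks $I_t\in[N']$, and then a fresh context $Z_t$ is drawn. A *deviation* occurs with probability $\pi_{I_t}(Z_t)$. Without a deviation, the loss is $0$. With a deviation, under the law $\mathbb P_i$ for $i\in[N']$, the loss is Bernoulli with mean $\mu_i(g(I_t),Z_t)$, where
$$\mu_i(g,Z)=\tfrac12\big(1-\gamma\,\mathbb I\{g=g(i)\}\,W_i(Z)\big).$$
Under the reference law $\mathbb P_0$, this mean is $1/2$. The learner observes the context, whether a deviation occurred, and the loss.

The independence of the coordinates gives $\mathbb E\,\pi_j=\rho\varepsilon$ and, for $i\ne i'$,
$$\mathbb E[\pi_jW_i]=\rho\varepsilon\delta\,\mathbb I\{j=i\},\qquad\mathbb E[\pi_jW_iW_{i'}]=0,\qquad\mathbb E[\pi_jW_i^2]\le\begin{cases}\rho\varepsilon&j=i,\\2\rho\varepsilon^2&j\ne i.\end{cases}\tag{6}$$
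In particular, under $\mathbb P_i$, choosing any expert other than $i$ costs $\rho\varepsilon\delta\gamma/2$ more in expectation than choosing $i$.

The next lemma shows that the special expert is hard to find. Hiding it in one of several groups and comparing a mixture with $\mathbb P_0$ follows Chen, He, and Zhang (2024) and Ito (2024). The new difficulty is that choosing $i$ is about $1/\varepsilon$ times as informative about $i$ as choosing another member of its group. We handle it by stopping each likelihood ratio at its own time, which preserves their orthogonality.

**Lemma 5.1.** *Let $c_0=10^{-5}$, and let $S_i$ be the number of rounds with $I_t=i$. If*
$$\gamma^2\rho\varepsilon^2T\le c_0\,k\ln(1+n\varepsilon),\tag{7}$$
*then every learner satisfies $\frac1{N'}\sum_{i=1}^{N'}\mathbb E_i[T-S_i]\ge T/4$.*

*Proof.* Let $h=1+n\varepsilon\le2n$. Call round $t$ *open for $i$* if, among $I_1,\dots,I_t$, at most $16T/k$ belong to group $g(i)$ and at most $16hT/N'$ equal $i$. This is decided before $Z_t$ is drawn.

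Let $\xi_t=0$ if there is no deviation in round $t$. Otherwise let $\xi_t=1$ if the loss is $0$, and $\xi_t=-1$ if it is $1$. Define
$$M_i=\prod_{t=1}^T\Big(1+\gamma\,\mathbb I\{t\text{ is open for }i,\ g(I_t)=g(i)\}\,\xi_tW_i(Z_t)\Big)\ge0 .$$
On the event that all rounds are open for $i$, we have $M_i=d\mathbb P_i/d\mathbb P_0$.

Under $\mathbb P_0$, condition on the past and on $I_t$. The $t$-th factor of $M_i$ has mean $1$. By (6), so does the product of the $t$-th factors of $M_i$ and $M_{i'}$ for $i\ne i'$. Hence the $M_i$ have mean $1$ and are pairwise uncorrelated.

Let $v_t$ be the conditional variance of the $t$-th factor of $M_i$. By (6), (7), and the definition of an open round, we always have
$$\sum_tv_t\le\gamma^2\rho\Big(2\varepsilon^2\,\frac{16T}k+\varepsilon\,\frac{16hT}{N'}\Big)\le48\,\frac{\gamma^2\rho\varepsilon^2T}k\cdot\frac h{h-1}\le48c_0\ln(eh).$$
The last step uses $\ln h\le h-1$. Since $\mathbb E_0\big[M_i^2/\prod_t(1+v_t)\big]=1$, Bernoulli's inequality gives
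$$\operatorname{Var}_0(M_i)\le(eh)^{48c_0}-1\le48c_0\,eh\le\sigma^2h,\qquad\sigma=1/25.$$

Let $X_g$ indicate that group $g$ is chosen more than $16T/k$ times, and let $Y_i$ indicate that $S_i>16hT/N'$. A change of measure on the event $X_{g(i)}=Y_i=0$ gives
$$\mathbb E_i[1-S_i/T]\ge1-\mathbb E_0\big[M_i\,(X_{g(i)}+Y_i+S_i/T)\big].\tag{8}$$
On every trajectory, $\frac1k\sum_gX_g\le\frac1{16}$, $\frac1{N'}\sum_iY_i\le\frac1{16h}$, and $\sum_iS_i=T$.

We write $M_i=1+(M_i-1)$ and average the three terms of (8) over $i$. For the first, the mean of the $M_i$ over a group has variance at most $\sigma^2h/n$, so
$$\frac1{N'}\sum_i\mathbb E_0[M_iX_{g(i)}]\le\frac1{16}+\sigma\sqrt{h/n}\le\frac1{16}+\sqrt2\,\sigma .$$
For the other two, the Cauchy–Schwarz inequality gives
$$\frac1{N'}\sum_i\mathbb E_0[M_iY_i]\le\frac1{16h}+\frac{\sigma\sqrt h}{\sqrt{16h}}\le\frac1{16}+\frac\sigma4,$$
$$\frac1{N'}\sum_i\mathbb E_0[M_iS_i/T]\le\frac1{N'}+\frac{\sigma\sqrt h}{\sqrt{N'}}\le\frac12+\sqrt2\,\sigma .$$
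The three bounds sum to less than $3/4$, which proves the lemma. ∎

There are two ways to turn the auxiliary game into an instance. The context can be made part of the action, which gives fixed advice. Alternatively, it can determine the advice, which keeps the number of actions small.

**Theorem 5.2.** *There is a universal constant $c>0$ such that the following hold for all $N\ge2$, $T\ge1$, and $L\in[0,T]$.*

*(a) For every $C\in(0,N-1]$, there are a finite action set and time-invariant advice of capacity at most $C$ such that every learner in the mediator model has $R_T\ge c\,\Phi(CT)$ on some loss sequence with $L^*\le L$.*

*(b) For every $K\in\{2,\dots,N\}$, every learner in the committed model has $R_T\ge c\,\Phi((K-1)T)$ on some instance with $K$ actions, deterministic advice, and $L^*\le L$.*

*Proof.* **(a)** The actions are a safe action and all pairs $(g,z)\in[k]\times\{0,1\}^{N'}$. Expert $j$ gives probability $\mathbb P(Z=z)\pi_j(z)$ to $(g(j),z)$, and the remaining probability $1-\rho\varepsilon$ to the safe action. The bound $1+\mathcal C_t\le\sum_a\max_j\theta^j(a)$ shows that the capacity is at most $k\rho$.

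Draw $i$ uniformly from $[N']$. The safe action always has loss $0$, and the losses $\ell_t(g,z)$ are independent Bernoulli variables with means $\mu_i(g,z)$. A mediator learner then plays the auxiliary game, with no more feedback than that game provides. Write $x=\rho\varepsilon T$. If (7) holds, Lemma 5.1 shows that some realization of the losses has
$$R_T\ge\delta\gamma x/8.\tag{9}$$
Every realization has $L^*\le x$. If $\gamma=\delta=1$, every realization has $L^*=0$, because expert $i$ deviates only when $z_i=1$, and then $\mu_i(g(i),z)=0$.

Let $B=CT$ and $f(x)=\sqrt{B\ln(1+Nx/B)}$. The function $f$ is increasing, $f(x)^2/x$ is nonincreasing, and
$$\Phi(B)\le\sqrt{B\Lambda}=f\big((L+N)\wedge B\big).$$

In the first two cases below we take $k=1\vee\lfloor C\rfloor$, $\rho=1\wedge C$, and $\delta=1$, so that $C/2\le k\rho\le C$. By varying $\varepsilon$, we can obtain any $x\in(0,(B\wedge T)/2]$. Condition (7) reads $\gamma^2x^2\le c_0k\rho T\ln(1+n\varepsilon)$. Since $n\varepsilon\ge Nx/(2B)$, it is implied by
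$$\gamma x\le c_1f(x),\qquad c_1=\sqrt{c_0}/2.\tag{10}$$

*Case 1: $B\ge L\wedge\Lambda$ and $L\wedge B\le N$.* Take $\gamma=1$ and $x=\frac12\big(B\wedge T\wedge c_1^2f(N)\big)$. With $v=N^2/B$, we have
$$\frac{Nf(N)}B=\sqrt{v\ln(1+v)}\ge\frac v{\sqrt{1+v}}\ge\sqrt{1+v}-1 .$$
Hence $f(f(N))^2\ge f(N)^2/2$. Since $x\le f(N)$, this gives $f(x)^2\ge xf(N)/2\ge x^2/c_1^2$, which is (10).

The two assumptions of this case give $\Phi(B)\le\sqrt2B$ and $\Phi(B)\le f(2N)\le\sqrt2f(N)$, respectively. Also $\Phi(B)\le T$. So the right side of (9) is $\Omega(\Phi(B))$, and $L^*=0$.

*Case 2: $L\wedge B>N$.* Take $x=(L\wedge B)/16$ and $\gamma=c_1f(x)/x$. Then $\gamma\le c_1\sqrt{N/x}\le4c_1\le1$, condition (10) holds, and $L^*\le x\le L$. Since $\Phi(B)\le f(32x)\le\sqrt{32}f(x)$, the right side of (9) is again $\Omega(\Phi(B))$.

*Case 3: $B<L\wedge\Lambda$.* Let $u=L\wedge\Lambda$, and take
$$k=1,\quad\varepsilon=1/2,\quad\rho=u/T,\quad\delta=\sqrt{B/u},\quad\gamma=\sqrt{c_0}.$$
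Condition (7) holds because $u\le\ln(1+N)\le2\ln(1+N/2)$. Also $L^*\le x=u/2\le L$.

This case needs a sharper bound on the capacity. Fix $\tau$ and $z$, and let $s=\sum_j\tau(j)z_j$. For $j\sim\tau$, the variable $\pi_j(z)$ has variance $\rho^2\delta^2s(1-s)$ and mean $\rho((1-\delta)/2+\delta s)\ge\rho s(1-s)$. Action $(1,z)$ thus contributes at most $\mathbb P(Z=z)\rho\delta^2$ to the average chi-squared divergence $Q_t(\tau)$, and the safe action contributes nothing. So the capacity is at most $\rho\delta^2=C$.

Now (9) gives $R_T\ge\sqrt{c_0Bu}/16$, while $\Phi(B)\le\sqrt{2Bu}$. This proves (a).

**(b)** Use the parameters above with $C=K-1$. Then $B\ge T\ge L$, so Case 3 does not occur, and we have $k=K-1$ and $\rho=\delta=1$.

There is now one safe action of loss $0$ and one action for each group. Draw $i$ and the contexts $Z_1,\dots,Z_T$ in advance. In round $t$, expert $j$ recommends action $g(j)$ if the $j$-th coordinate of $Z_t$ is $1$, and the safe action otherwise. The loss of action $g$ is Bernoulli with mean $\mu_i(g,Z_t)$. A committed learner plays exactly the auxiliary game. In Case 1 we always have $L^*=0$, so (9) finishes the proof.

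In Case 2 we have $L>2$, and the total loss of expert $i$ has mean at most $x/2\le L/32$. Modify the instance by setting all losses to zero in every round before which expert $i$ has accumulated loss greater than $L-1$. Then $L^*\le L$ always. By Markov's inequality, some round is modified with probability at most $1/16$.

Whether round $t$ is modified depends only on earlier rounds, and the two games coincide until the first modified round. By Lemma 5.1, the expected number of unmodified rounds with $I_t\ne i$ is at least $T/4-T/16$. Each costs $\varepsilon\gamma/2$ in expectation relative to expert $i$, and modified rounds cost nothing. Some realization therefore has $R_T\ge3\gamma x/32=\Omega(\Phi(B))$. ∎

By Theorems 4.1 and 5.2(a), the minimax regret in each proper model, in the worst case over action sets, is $\Theta(\Phi(CT))$. This holds whether $C$ bounds the average or the maximum capacity. By Theorems 4.1 and 5.2(b), the minimax regret with $K$ actions is $\Theta(\Phi((K-1)T))$ in both the committed and the restricted model.

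## 6. A Lower Bound for the Average Capacity

Theorem 3.1 requires a bound on the capacity in every round, whereas (1) uses the average. The stronger assumption is necessary. With many experts, (1) cannot be improved even if the learner is improper and some expert is perfect.

**Theorem 6.1.** *Let $N$ exceed a universal constant, and suppose that $T\ge\ln N$ and $\ln N\le B\le N$. There is an action set on which every learner in the standard model has $R_T=\Omega(T\wedge\sqrt{B\ln N})$ on some instance with $\sum_t\mathcal C_t\le B$ and $L^*=0$.*

*Proof.* Let
$$m=\lfloor(\ln N)/100\rfloor,\qquad s=\big\lfloor\sqrt{B/(20m)}\wedge(T/m)\big\rfloor\ge2,\qquad k=20s,\qquad x=ms .$$
There are $k$ actions. In each of the first $x$ rounds, every expert recommends a single action, drawn uniformly and independently. In later rounds all experts agree and all losses are zero. The total capacity is at most $kx\le B$.

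Under $\mathbb P_0$, the losses in the first $x$ rounds are independent fair bits. The law $\mathbb P_i$ is the same, except that the action recommended by expert $i$ has loss $0$.

Say that an expert is *hit* in a round $t\le x$ if the learner plays its recommendation. Let $n_h(t)$ be the expected number, under $\mathbb P_0$, of experts hit at least $h$ times in the first $t$ rounds. For a set $U$ of experts fixed before a round, the largest number of them recommending the same action has expectation at most
$$\ln\big(k\,\mathbb E\,e^{\mathrm{Bin}(|U|,1/k)}\big)\le\ln k+2|U|/k .$$
Hence $n_h(t)\le n_h(t-1)+\ln k+2n_{h-1}(t-1)/k$ for $h\ge1$, with $n_h(0)=0$ and $n_0(t)=N$. Induction on $h$ gives
$$n_h(t)\le N\frac{(2t/k)^h}{h!}+x\ln k\sum_{l<h}\frac{(2t/k)^l}{l!}.$$
Since $2x/k=m/10$, we obtain $n_m(x)\le N(e/10)^m+e^{m/10}x\ln k$.

The likelihood ratio $d\mathbb P_i/d\mathbb P_0$ of the learner's observations changes only when $i$ is hit, and then it at most doubles. Stopping at the $m$-th hit gives
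$$\frac1N\sum_i\mathbb P_i(i\text{ is hit at least }m\text{ times})\le\frac{2^mn_m(x)}N\le(e/5)^m+\frac{3^mx\ln k}N .$$
This is at most $1/4$ for large $N$, because $3^m\le N^{1/50}$, $x\le\sqrt{N\ln N}$, and $k\le N$.

Under $\mathbb P_i$, each of the first $x$ rounds in which $i$ is not hit costs $1/2$ in expectation. The regret averaged over $i$ is therefore at least $\frac38(x-m)\ge\frac3{16}x=\Omega(T\wedge\sqrt{B\ln N})$. ∎

## 7. Conclusion

For proper learners, $\Phi$ describes up to constants how much a small comparator loss can improve the capacity bound. Replacing $T$ by $L$ in general requires both the freedom to depart from the experts' recommendations and a bound on the capacity in every round. In particular, the restricted model can be exponentially harder than the standard one when losses are small.

Our upper bounds are obtained by minimax duality and assume that $L$ and the capacity bound are known. Explicit algorithms that adapt to both remain to be found. We also leave open the exact rate in the standard model over the whole range of parameters.

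## Appendix A. Auxiliary Results

The first lemma is the usual passage from Bayesian to worst-case regret (see, e.g., Lattimore & Szepesvári, 2019).

**Lemma A.1.** *Fix a feedback model and a class of instances over a finite action set. Suppose that for every finitely supported prior on the class, some strategy has expected regret at most $\beta$. Then a single strategy has regret at most $\beta$ on the whole class.*

*Proof.* A strategy maps each history to a distribution over finitely many choices. The set of strategies is thus a product of simplices, and it is compact. Only finitely many histories can occur on a given instance, so the strategies with regret at most $\beta$ on that instance form a closed set. A finite subclass defines a finite game with perfect recall. By the minimax theorem and Kuhn's theorem, any finitely many of these closed sets intersect. By compactness, all of them do. ∎

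The second lemma uses the potential-based analysis of posteriors of Lattimore and Szepesvári (2019), with the Bose–Einstein entropy as the potential. Treating increases and decreases of the posterior separately follows Bubeck and Sellke (2020).

**Lemma A.2.** *In the Bayesian formulation, let $z_t\in\mathbb R^N$ be known to the learner at the end of round $t$ and satisfy $\langle p_t,z_t\rangle=0$. Let $\alpha>0$.*

*(i) We have*
$$-\mathbb E\sum_tz_t(i^*)\le H_\alpha+\frac12\,\mathbb E\sum_{t,i}\big(w(p_t(i))z_t(i)_+^2+w(p'_t(i))z_t(i)_-^2\big).$$

*(ii) If $z_t(i)\ge-1/(2+4\alpha)$ for all $t$ and $i$, then*
$$-\mathbb E\sum_tz_t(i^*)\le H_\alpha+2\,\mathbb E\sum_{t,i}w(p_t(i))z_t(i)^2 .$$

*Proof.* Let $\psi(x)=x\ln x-\alpha^{-1}(1+\alpha x)\ln(1+\alpha x)$, so that $\psi(0)=0$ and $\psi''=1/w$. Let $d(s,x)=\psi(s)-\psi(x)-\psi'(x)(s-x)$ and $\Psi(p)=\sum_i\psi(p(i))$. By convexity and symmetry, the range of $\Psi$ on the simplex is
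$$\psi(1)-N\psi(1/N)=\ln\frac{N+\alpha}{1+\alpha}+\frac N\alpha\ln\Big(1+\frac\alpha N\Big)-\frac{\ln(1+\alpha)}\alpha\le H_\alpha .$$

The sequence $p_1,p'_1,p_2,p_2',\dots$ is a martingale. In particular, a coordinate that reaches zero stays there, and we omit such coordinates. The martingale property gives $\mathbb E\sum_id(p'_t(i),p_t(i))=\mathbb E[\Psi(p'_t)-\Psi(p_t)]$ and $\mathbb E\Psi(p'_t)\le\mathbb E\Psi(p_{t+1})$. Summing over $t$,
$$\mathbb E\sum_{t,i}d(p'_t(i),p_t(i))\le H_\alpha .$$

Moreover, $-\mathbb E\,z_t(i^*)=\mathbb E\langle p_t-p'_t,z_t\rangle$. It therefore suffices to bound $F(s)=(x-s)z-d(s,x)$ for $x\in(0,1]$ and $s\ge0$. Since $w$ is increasing, $d(s,x)\ge(x-s)^2/(2w(x\vee s))$, and so
$$F(s)\le\tfrac12w(x\vee s)z^2 .$$

For (i), $F(s)$ can be positive only if $z>0$ and $s<x$, or if $z<0$ and $s>x$. Hence $F(s)\le\frac12w(x)z_+^2+\frac12w(s)z_-^2$.

For (ii), $F$ is concave and
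$$F'(2x)\le-z-\frac x{w(2x)}=-z-\frac1{2+4\alpha x}\le0 .$$
So $F$ attains its maximum on $[0,2x]$, where $w(x\vee s)\le4w(x)$. Hence $F\le2w(x)z^2$. ∎
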